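# Momentum Smooths the Steady State of LMS with Bounded, Unpredictable Ergodic Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—For small stepsizes, momentum LMS has the same limiting trajectory and Gaussian weak limit as LMS with a rescaled stepsize. We show that the two steady states can nevertheless be mutually singular. Let the input be bounded, stationary, ergodic, and unpredictable in a weak sense, with nonsingular correlation matrix. Let the noise be i.i.d. and independent of the input, with zero mean and finite positive variance. Both may be discrete. With nonzero momentum, for almost every input realization and every sufficiently small stepsize $\mu$, the steady-state parameter error has a density with a number of derivatives proportional to $1/\mu$. The scaled density converges to the Gaussian density with all its derivatives. No mixing or arithmetic condition is needed. Without momentum this is false: for one input satisfying the same assumptions, LMS with binary noise has a singular steady state at every rational stepsize in $(0,1)$.**

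## I. Introduction

The momentum LMS (MLMS) algorithm of Proakis [1] adds a fraction of the previous correction to each least mean squares (LMS) update:

$$W_{k+1}=W_k+\mu(D_k-W_k^TX_k)X_k+\alpha(W_k-W_{k-1}).\tag{1}$$

Here $X_k\in\mathbb R^d$ is the input, $D_k$ the desired response, $\mu>0$ the stepsize, and $\alpha\in(-1,1)$ the momentum factor. We write $\beta=1/(1-\alpha)$.

Roy and Shynk [2] studied the moments of (1) for Gaussian inputs under an independence assumption. Sharma, Sethares, and Bucklew [3] treated general stationary ergodic inputs. They found that, as $\mu\to0$, MLMS has the same almost sure limiting trajectory and Gaussian limit as LMS with stepsize $\beta\mu$, and they compared simulated steady-state densities with the Gaussian density. This equivalence has since been sharpened and extended [4]–[6].

These results concern trajectories, moments, and weak convergence, and do not show that a steady-state density exists. For Gaussian noise, Li and Wu [7] obtain limits in total variation for LMS with dependent inputs. For discrete data, however, the steady state can be fractal [8]. Already with $d=1$, $\alpha=0$, and binary input and noise, it is the Bernoulli convolution $\mu\sum\pm(1-\mu)^k$. Densities for such laws and their relatives are known for almost every parameter [9], under arithmetic conditions [10]–[12], under a spectral gap [13], and for certain projections of fractal measures [14]. The closest result that conditions on the multipliers is that of Peres, Simon, and Solomyak [15], where the multiplicative perturbations are i.i.d. and have a density. None of these covers a general ergodic input.

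This correspondence shows that momentum removes the arithmetic difficulty. For bounded ergodic inputs that cannot be predicted exactly, and independent i.i.d. noise, we prove smoothness and a local limit theorem. As in [3], the conclusions hold for almost every input realization. They hold for all small stepsizes simultaneously. We also show that they fail for $\alpha=0$, so momentum has an effect that rescaling the stepsize does not reproduce.

The proof adapts the counting argument of Erdős [16] and Kahane [17], which ordinarily discards a set of exceptional parameters. With momentum, a large Fourier coefficient would instead yield a predictor of the input. Using nondeterminism to exclude special solutions of a second-order recursion recalls Kotani theory [18]. The counterexample combines Erdős's singularity argument [19] with the category method used for Schrödinger operators [20], [21].

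Section II gives the main theorem. Section III treats LMS and other update directions, and Section IV applies the results to tapped delay lines. Two lemmas are proved in the Appendix.

## II. Momentum LMS

Time runs over $\mathbb Z$, and $|\cdot|$ is the Euclidean norm. We assume the following.

H1) $\{X_k\}$ is stationary and ergodic, and $|X_k|\le1$.

H2) $R=E[X_0X_0^T]$ is positive definite.

H3) $D_k=X_k^TW^*+U_{k+1}$, where $\{U_k\}$ is i.i.d., independent of $\{X_k\}$, with mean zero and variance $\sigma^2\in(0,\infty)$.

These are essentially H1, H2, and H4′ of [3], with boundedness added. Any other bound on the input reduces to H1 by scaling. Let $\mathcal P=\sigma(X_k:k<0)$, and put

$$M(\alpha)=\sum_{j\ge0}\alpha^jX_jX_j^T,\qquad \tilde M=M-E[M\mid\mathcal P],\qquad \Gamma(\alpha)=E[\tilde M^T\tilde M\mid\mathcal P].$$

H4) $\mathcal A$ is a compact subset of $(-1,1)\setminus\{0\}$, and for each $\alpha\in\mathcal A$, the matrix $\Gamma(\alpha)$ is positive definite with positive probability.

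The number $u^T\Gamma u$ is the mean squared error of the best nonlinear prediction of $Mu$ from the whole past. Thus H4 only rules out exact prediction, and imposes no mixing.

Start (1) at time $-n$ from $W_{-n}=W_{-n-1}=0$. The *steady-state error* $V$ is the limit of $W_0-W^*$ as $n\to\infty$. By stationarity, its law $\bar\nu_{\mu,\alpha}$ is the limit law of $W_k-W^*$ for the algorithm started at time zero. Let $\nu_{\mu,\alpha}$ be the conditional law of $V$ given the input, and let $\hat\nu_{\mu,\alpha}$ be its characteristic function.

The letters $c,C$ denote positive nonrandom constants that may change from line to line. They may depend on $\mathcal A$ and the laws of the data, but not on $\mu$.

***Theorem 1:*** Assume H1–H4. There are constants $c,C,\mu_0>0$ such that the following hold for almost every input realization.

a) For every $\mu\in(0,\mu_0]$ and $\alpha\in\mathcal A$, the steady state exists, and

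$$|\hat\nu_{\mu,\alpha}(\xi)|\le|\xi|^{-2c/\mu}\tag{2}$$

for all sufficiently large $|\xi|$. It has a density with $\lfloor c/\mu\rfloor$ continuous derivatives.

b) Let $f_{\mu,\alpha}$ be the conditional density of $V/\sqrt\mu$, and let $g_\alpha$ be the density of $N(0,\tfrac12\beta\sigma^2I)$. For every multi-index $j$,

$$\lim_{\mu\to0}\ \sup_{\alpha\in\mathcal A}\Big(\|\partial^j(f_{\mu,\alpha}-g_\alpha)\|_\infty+\|f_{\mu,\alpha}-g_\alpha\|_1\Big)=0.\tag{3}$$

c) If $U_k=\pm1$, the density in a) does not have more than $C/\mu$ continuous derivatives.

Part c) shows that the order $1/\mu$ is optimal. Averaging over the input shows that $\bar\nu_{\mu,\alpha}$ also has a density and, after scaling, converges to the Gaussian law in total variation. The smoothness does not come from this averaging, since it is already present when the input is held fixed.

The analysis uses the adjoint of (1). Reverse time by setting $x_k=X_{-k}$ and $H_k=x_kx_k^T$. For $\xi\in\mathbb R^d\setminus\{0\}$, define

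$$y_0=0,\qquad y_1=\mu\xi,\qquad y_{k+1}=(1+\alpha)y_k-\alpha y_{k-1}-\mu H_ky_k,\tag{4}$$

and put

$$s_k=x_k^Ty_k,\qquad p_k=\frac{y_k-\alpha y_{k-1}}{\mu},\qquad M_k(\alpha)=\sum_{j\ge0}\alpha^jH_{k-j}.$$

Then $p_1=\xi$ and $p_{k+1}=p_k-H_ky_k$. Substituting (1) into itself $n$ times gives

$$\xi^T(W_0-W^*)=\sum_{k=1}^ns_kU_{1-k}-p_{n+1}^TW^*\tag{5}$$

for the algorithm started at time $-n$.

***Lemma 1:*** Assume H1 and H2. Let $|\alpha|\le\alpha^*<1$ and $\rho=(1+\alpha^*)/2$. For all small $\mu$ and all $k\ge1$,

$$c\mu|p_k|\le|y_k|\le C\mu|p_k|,\qquad e^{-C_1\mu}\le\frac{|p_{k+1}|}{|p_k|}\le e^{C_1\mu},\tag{6}$$

$$|y_k-y_{k+1}-\mu M_k(\alpha)y_k|\le C(\mu^2+\rho^k)|y_k|.\tag{7}$$

On an event of probability one that does not depend on $(\mu,\alpha,\xi)$,

$$\limsup_{k\to\infty}k^{-1}\log|p_k|\le-c\mu,\tag{8}$$

$$\sum_{k\ge n}s_k^2=\big(1+O(\sqrt\mu)\big)\frac{\mu\beta}{2}|p_n|^2\qquad(n\ge1).\tag{9}$$

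All constants are nonrandom and uniform in $\alpha,\xi,k,n$.

Let $\phi$ be the characteristic function of $U_0$. By (5), (6), and (8), the steady state exists and

$$\hat\nu_{\mu,\alpha}(\xi)=\prod_{k\ge1}\phi(s_k).\tag{10}$$

Fix $r\in(0,1]$ such that

$$1-|\phi(t)|^2\ge\sigma^2t^2/4\qquad(|t|\le3r).\tag{11}$$

For discrete noise, $|\phi(t)|$ comes close to one at arbitrarily large $t$. The difficulty is that, for some $\xi$, nearly all the $s_k$ might fall at such points. The next lemma excludes this.

***Lemma 2:*** Assume H1–H4. There are constants $\epsilon,\delta,c_1,\mu_0>0$ and an almost surely finite $N_0$ with the following property. If $N\ge N_0$, $\mu\le\mu_0$, $\alpha\in\mathcal A$, and a solution of (4) satisfies

$$\mu^{-2}\le|y_k|\le e^{\epsilon N}\qquad(N\le k\le3N),\tag{12}$$

then $|\phi(s_k)|\le1-\delta$ for at least $c_1N$ indices $k\in[N,3N]$.

The idea is as follows. Since $\alpha\ne0$, (4) can be solved for $y_k$ from $y_{k+1}$, $y_{k+2}$, and $x_{k+1}$, without knowing $x_k$. This computation is unstable. If $|\phi(s_k)|$ were nearly always close to one, however, its errors could be corrected by rounding. By (7), the result would predict $M_ky_k$ from the past of the input, contrary to H4.

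*Proof of Theorem 1:* a) Let $|\xi|\ge\mu^{-6}$ and $N=\lfloor(9C_1\mu)^{-1}\log|\xi|\rfloor$. By (6), $|\xi|^{2/3}\le|p_k|\le|\xi|^{4/3}$ for $k\le3N$. If $\mu_0$ is small, it follows that $N\ge1/\mu$ and

$$\mu^{-2}\le|y_k|\le|\xi|^2\le e^{\epsilon N}\qquad(1\le k\le3N).$$

When $N\ge N_0$, Lemma 2 and (10) give $|\hat\nu_{\mu,\alpha}(\xi)|\le(1-\delta)^{c_1N}$, which is (2). Thus (2) holds for all large $|\xi|$, and it holds for all $|\xi|\ge\mu^{-6}$ once $\mu\le1/N_0$. Taking $\mu_0<c/d$, Fourier inversion gives the stated derivatives.

b) Let $n\ge1$ be the smallest index such that $|s_k|\le3r$ for all $k\ge n$. If $n=1$, then $p_n=\xi$. Otherwise $|s_{n-1}|>3r$, and (6) gives $|p_n|\ge c/\mu$. By (9)–(11),

$$|\hat\nu_{\mu,\alpha}(\xi)|\le\exp\big(-c\min\{\mu|\xi|^2,1/\mu\}\big)\qquad\text{for every }\xi.\tag{13}$$

The left side of (9) decreases with $n$. Hence $|p_k|\le2|\xi|$ and $|s_k|\le C\mu|\xi|$ for all $k$. Put $\xi=\zeta/\sqrt\mu$ with $\zeta$ fixed. Then $\max_k|s_k|\to0$ and $\sum_ks_k^2\to\beta|\zeta|^2/2$, so

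$$\hat f_{\mu,\alpha}(\zeta)\to e^{-\beta\sigma^2|\zeta|^2/4}=\hat g_\alpha(\zeta)$$

uniformly in $\alpha$.

For fixed $\ell\ge0$, split the integral $\int(1+|\zeta|)^\ell|\hat f_{\mu,\alpha}-\hat g_\alpha|\,d\zeta$ into three regions. On $|\xi|\le1/\mu$, it tends to zero by (13) and dominated convergence. On $1/\mu\le|\xi|\le\mu^{-6}$, it is at most a power of $1/\mu$ times $e^{-c/\mu}$. On the remaining region, it tends to zero by (2). Fourier inversion gives uniform convergence of all derivatives. Since the $f_{\mu,\alpha}$ are probability densities and the $g_\alpha$ form a tight family, convergence in $L^1$ follows.

c) Now $\phi=\cos$, and $\int_1^2\log|\cos(tv)|\,dt\ge-C\min\{1,|v|\}$ for all real $v$. Fix a unit vector $\xi$. By (6) and (8), for all large $T$,

$$\int_1^2\log|\hat\nu_{\mu,\alpha}(tT\xi)|\,dt\ge-C\sum_k\min\{1,T|s_k|\}\ge-\frac C\mu\log T.$$

The law has compact support by (8). If its density had $\ell$ continuous derivatives, then $\hat\nu_{\mu,\alpha}(T\xi)=O(T^{-\ell})$. Hence $\ell\le C/\mu$. ∎

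## III. Other Adaptive Algorithms with and without Momentum

Lemma 1 allows $\alpha=0$, so LMS has the same kind of Gaussian weak limit. Theorem 1, however, does not extend to LMS.

***Theorem 2:*** For every $d\ge1$, there is a zero mean input with the following properties. It satisfies H1, H2, and H4 for every compact $\mathcal A\subset(-1,1)\setminus\{0\}$. Under H3 with $U_k=\pm1$, the LMS steady state $\bar\nu_{\mu,0}$ is singular with respect to Lebesgue measure for every rational $\mu\in(0,1)$.

*Proof:* Let $e_1,\dots,e_d$ be the coordinate vectors, and let $\{b_k\}$ be i.i.d. and uniform on $\{0,\pm e_1,\dots,\pm e_d\}$. Let $\theta_0$ be independent of $\{b_k\}$ and uniform on the 2-adic integers $\mathbb Z_2$. For a continuous function $a:\mathbb Z_2\to(1/2,1)$, put

$$\theta_{k+1}=\theta_k-\mathbf 1\{b_k=\pm e_1\},\qquad X_k=a(\theta_k)b_k.$$

These functions $a$, with the supremum norm, form a Baire space $\mathcal B$.

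The pair $(\theta_k,b_k)$ is a stationary Markov chain. An invariant function of its state cannot depend on $b$ and is unchanged by $\theta\mapsto\theta-1$, so it is constant. This proves H1. The matrix $R$ is a positive multiple of $I$, which gives H2.

To check H4, take a unit vector $u$ with $u_i\ne0$. Given the past, $(b_0,\dots,b_{m-1})$ equals each of $(0,\dots,0)$ and $(e_i,0,\dots,0)$ with positive probability. In the first case $|Mu|=O(|\alpha|^m)$, and in the second $|Mu|\ge|u_i|/4-O(|\alpha|^m)$. Taking $m$ large shows that $u^T\Gamma u>0$.

For $\alpha=0$ and $0<\mu<1$, each coordinate of the error evolves separately and contracts whenever it is updated. The first coordinate of $V$ has the law $\pi_{a,\mu}$ of

$$\mu\sum_{k\ge1}\varepsilon_k\gamma_k,\qquad \gamma_k=a_k\prod_{l=1}^{k-1}(1-\mu a_l^2),\qquad a_k=a(\theta_0+k),\tag{14}$$

where the $\varepsilon_k$ are independent signs, independent of $\theta_0$. This law depends weakly continuously on $a$.

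A probability law is singular exactly when, for every $j\ge1$, it gives mass greater than $1-1/j$ to some open set of Lebesgue measure less than $1/j$. Each of these conditions is weakly open. Therefore

$$\mathcal B_\mu=\{a\in\mathcal B:\pi_{a,\mu}\text{ is singular}\}$$

is a $G_\delta$ set. We show that it is dense.

Locally constant functions are dense in $\mathcal B$. They correspond to sequences $a_k$ with a period $n=2^j$, which may be doubled at will. Fix the phase $\theta_0$, and let $\Pi(a)=\prod_{l=1}^n(1-\mu a_l^2)$. As $t$ ranges over a fixed small interval $[1-\tau,1]$, the number $1/\Pi(ta)$ covers an interval whose length tends to infinity as the period is doubled. After a small perturbation, we may therefore assume that $\Pi(a)=1/Q$, with $Q\ge3$ an odd integer.

Put $t_k=\gamma_k/\gamma_1$. The equations

$$a_k=t_ka_1\Big/\prod_{l=1}^{k-1}(1-\mu a_l^2),\qquad 2\le k\le n,$$

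express $a$ locally as a continuous function of $(a_1,t_2,\dots,t_n)$. By induction, each $a_k$ increases strictly with $a_1$, so $\Pi$ decreases strictly with $a_1$. Move the $t_k$ to nearby rationals. By the intermediate value theorem, a small change in $a_1$ restores $\Pi=1/Q$.

All ratios $\gamma_k/\gamma_l$ are now rational, and $\gamma_{k+n}=\gamma_k/Q$. The same is true for every phase $\theta_0$. Given the phase, a nonzero multiple of (14) has characteristic function

$$\chi(t)=\prod_{j\ge0}\prod_{k=1}^n\cos(tm_kQ^{-j})$$

with integers $m_k$. The value $\chi(2\pi Q^J)$ is the same for all integers $J\ge0$. It is nonzero, because $Q$ is odd and the arguments decrease geometrically. By the Riemann–Lebesgue lemma, this law is not absolutely continuous.

The Jessen–Wintner theorem [22] states that a convergent sum of independent discrete random variables is purely discrete, purely singular continuous, or absolutely continuous. So the law is singular for each of the $n$ phases, and their average $\pi_{a,\mu}$ is singular.

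Thus $\mathcal B_\mu$ is a dense $G_\delta$. By Baire's theorem, some $a$ belongs to $\mathcal B_\mu$ for every rational $\mu\in(0,1)$. A law on $\mathbb R^d$ with a singular marginal is singular. ∎

*Example 1:* Take the data of Theorem 2 and any $\alpha\in(-1,1)\setminus\{0\}$. Match the stepsizes as in [3, Example 1], so that $\mu_{\rm MLMS}=(1-\alpha)\mu_{\rm LMS}$. The two algorithms have the same limiting convergence rate and asymptotic covariance. Yet their steady states are mutually singular for every sufficiently small rational $\mu_{\rm LMS}$. Along these stepsizes, the total variation distance to the Gaussian approximation tends to zero for MLMS and equals one for LMS.

The smoothing does not depend on the update direction being $X_k$. Consider

$$W_{k+1}=W_k+\mu(D_k-W_k^TX_k)G(X_k)+\alpha(W_k-W_{k-1}),\tag{15}$$

where $G$ is measurable and $|G|\le1$. Up to scaling, this includes the signed-regressor and regularized normalized algorithms.

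***Corollary 1:*** Assume H1 and H3, that $E[G(X_0)G(X_0)^T]$ is positive definite, and that H4 holds with $X_jG(X_j)^T$ in place of $X_jX_j^T$. There are $c,\mu_0>0$ such that, almost surely, for all $\mu\le\mu_0$ and $\alpha\in\mathcal A$, the conditional steady state of (15) satisfies (2) for large $|\xi|$ whenever it exists.

*Proof:* Equations (4) and (5) hold with $H_k=x_kG(x_k)^T$ and $s_k=G(x_k)^Ty_k$. In particular, $|\hat\nu(\xi)|\le\prod_{k\le3N}|\phi(s_k)|$ for every $N$. The proofs of (6) and (7) use only $\|H_k\|\le1$. Lemma 2 uses no other part of Lemma 1, and its proof applies with $G(x_l)^Tz_l$ in place of $x_l^Tz_l$. The derivation of (2) is then unchanged. ∎

## IV. Application to Channel Identification

In the setting of [1], the input is a tapped delay line of data symbols,

$$X_k=(b_k,b_{k-1},\dots,b_{k-d+1})^T.$$

***Corollary 2:*** Let the $b_k$ be i.i.d., bounded, and nonconstant, and assume H3. Let $d\ge2$, or let $d=1$ with $|b_0|$ nonconstant. Then Theorem 1 holds for every compact $\mathcal A\subset(-1,1)\setminus\{0\}$. Parts a) and b) also hold for the unconditional law $\bar\nu_{\mu,\alpha}$.

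*Proof:* After scaling, H1 and H2 hold. If $d=1$, then $M=\sum_j\alpha^jb_j^2$ is nonconstant and independent of the past, which gives H4.

Let $d\ge2$, and index coordinates by $0,\dots,d-1$. Then

$$(Mu)_i=\sum_{j\ge0}\sum_{l=0}^{d-1}\alpha^ju_l\,b_{j-i}b_{j-l}.$$

Suppose that $Mu$ is almost surely constant for a given past. By continuity, it is constant over all future sequences with values in the support of $b_0$. Taking a difference in each of two future symbols shows that the coefficient of their product vanishes. For $1\le l<d$, the coefficient of $b_db_{d-l}$ in $(Mu)_0$ is $\alpha^du_l$. The coefficient of $b_db_1$ in $(Mu)_{d-1}$ is $\alpha^du_0$. Hence $u=0$, and H4 holds.

For this input, the indicators counted in (21) of the Appendix depend on a bounded number of neighboring symbols. Hoeffding's inequality, applied on residue classes, shows that (21) fails with probability at most $Ce^{-cN}$. Together with (20), this gives $P(N_0>N)\le Ce^{-cN}$. For $|\xi|\ge\mu^{-6}$, with $N$ as in the proof of Theorem 1,

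$$E|\hat\nu_{\mu,\alpha}(\xi)|\le(1-\delta)^{c_1N}+Ce^{-cN}.$$

Thus $\bar\nu_{\mu,\alpha}$ satisfies (2) on this range, with a smaller $c$. The bound (13) and the pointwise Gaussian limit survive averaging, so b) follows as before. ∎

In particular, a filter with at least two taps, independent binary symbols, binary noise, and any nonzero momentum factor in $(-1,1)$ has a smooth, nearly Gaussian steady-state density at every sufficiently small stepsize.

## V. Conclusions

Under H1–H4, the steady state of MLMS has a density whose number of derivatives grows at least like $1/\mu$, and the Gaussian approximation holds for the density and its derivatives. LMS can be singular for the same data. The equivalence of the two algorithms therefore does not extend to total variation. The results do not cover unbounded inputs, noise that depends on the input as in linear prediction, or a single tap with constant modulus input.

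## Appendix

### A. Proof of Lemma 1

We claim that

$$y_k=\mu P_kp_k,\qquad P_k=\beta(1-\alpha^k)I+O(\mu).\tag{16}$$

This holds with $P_1=I$. Suppose it holds at $k$ with error at most $B\mu\le1$. Since $p_{k+1}=(I-\mu H_kP_k)p_k$ and $y_{k+1}=\alpha y_k+\mu p_{k+1}$, we may take

$$P_{k+1}=I+\alpha P_k(I-\mu H_kP_k)^{-1}.$$

The new error is at most $(\alpha^*B+C)\mu$, with $C$ independent of $B$. The choice $B=C/(1-\alpha^*)$ closes the induction, and (6) follows.

Put $\Delta_k=y_k-y_{k-1}$. Then $\Delta_{k+1}=\alpha\Delta_k-\mu H_ky_k$, so

$$\Delta_{k+1}=\alpha^ky_1-\mu\sum_{j=0}^{k-1}\alpha^jH_{k-j}y_{k-j}.$$

By (16) and the recursion for $p_k$, we have $|y_1|\le Ce^{C\mu k}|y_k|$ and

$$|y_{k-j}-y_k|\le Ce^{C\mu j}\big(\mu(j+1)+|\alpha|^{k-j}\big)|y_k|.$$

The terms of $M_k$ with $j\ge k$ sum to $O(|\alpha|^k)$. Summing these errors gives (7).

Let $\lambda_n$ be the smallest eigenvalue of $H_n+\dots+H_{n+\ell-1}$. By H2 and the ergodic theorem, we can fix $\ell$ so that $E\lambda_1>0$. Multiplying $\ell$ consecutive factors $I-\mu H_kP_k$ gives

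$$\log|p_{n+\ell}|-\log|p_n|\le-\mu\beta\lambda_n+C(\mu^2+\mu|\alpha|^n).$$

Sum over $1\le n\le N$. By (6), the left side becomes $\ell\log(|p_N|/|\xi|)+O(1)$. The ergodic theorem for $\{\lambda_n\}$ now gives (8).

Finally, $p_{k+1}=p_k-x_ks_k$ and $\mu p_k=(1-\alpha)y_k+\alpha\Delta_k$ imply

$$\mu(|p_k|^2-|p_{k+1}|^2)=2(1-\alpha)s_k^2+2\alpha s_kx_k^T\Delta_k-\mu|x_k|^2s_k^2.$$

Let $S^2=\sum_{k\ge n}s_k^2$, which is finite by (8). Since $|\Delta_n|\le C\mu|p_n|$, the recursion for $\Delta_k$ gives $(\sum_{k\ge n}|\Delta_k|^2)^{1/2}\le C\mu(|p_n|+S)$. Summing the identity over $k\ge n$ yields

$$\mu|p_n|^2=2(1-\alpha)S^2+O(\mu S^2+\mu S|p_n|).$$

Since $\mu S|p_n|\le\sqrt\mu\,(S^2+\mu|p_n|^2)$, this proves (9). ∎

### B. Proof of Lemma 2

By compactness, it suffices to fix $\alpha_0\in\mathcal A$ and treat $(\mu,\alpha)$ in the rectangle

$$\mathcal R=(0,\mu_0]\times[\alpha_0-\mu_0,\alpha_0+\mu_0],$$

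where $\mu_0\le\frac12\min\{|\alpha_0|,1-|\alpha_0|\}$ is chosen last. We apply Lemma 1 with $\alpha^*=(1+|\alpha_0|)/2$. Write $M_k=M_k(\alpha_0)$ and $\mathcal G_k=\sigma(x_l:l>k)$. The pair $(M_k,\mathcal G_k)$ is a time shift of $(M(\alpha_0),\mathcal P)$. Let $\Gamma_k$ be the corresponding shift of $\Gamma(\alpha_0)$.

*Step 1: Long runs of good predictions are unlikely.* By H4, there are $\eta\in(0,1)$ and $q>0$ such that

$$A_k=\{\Gamma_k\succeq2\eta^2I\}\in\mathcal G_k$$

has probability $2q$. Let $u$ be a unit vector and $v$ a vector, both $\mathcal G_k$-measurable. We have $\|M_k\|\le B_0:=1/(1-|\alpha_0|)$. If $|v|>B_0+1$, then $|M_ku-v|>\eta$. Otherwise, on $A_k$,

$$2\eta^2\le E\big[|M_ku-v|^2\mid\mathcal G_k\big]\le\eta^2+(2B_0+1)^2P\big(|M_ku-v|>\eta\mid\mathcal G_k\big).$$

Fix $m$ so that $M_k'=\sum_{j<m}\alpha_0^jH_{k-j}$ satisfies $\|M_k-M_k'\|\le\eta/4$. For $\mathcal G_k$-measurable $u_k,v_k$ with $|u_k|=1$, put

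$$F_k=\{|M_k'u_k-v_k|\le\eta/2\}.$$

Then $F_k\in\mathcal G_{k-m}$, and $P(F_k\mid\mathcal G_k)\le\exp(-c_0\mathbf 1_{A_k})$ for a constant $c_0>0$. By successive conditioning, the product of $\mathbf 1_{F_k}\exp(c_0\mathbf 1_{A_k})$ over one residue class modulo $m$ in $[N,2N)$ has expectation at most one. If at least $qN$ of the $A_k$ occur, some class contains at least $qN/m$ of them. With $c_2=c_0q/m$, it follows that

$$P\Big(\bigcap_{N\le k<2N}F_k\ \text{ and }\sum_{N\le k<2N}\mathbf 1_{A_k}\ge qN\Big)\le me^{-c_2N}.\tag{17}$$

*Step 2: A small set of messages.* Fix an $r$-net $\mathcal J$ of the ball of radius $10r/|\alpha_0|$ in $\mathbb R^d$. A *message* consists of:

- a point $(\hat\mu,\hat\alpha)$ of a fixed $e^{-2\epsilon N}$-net contained in $\mathcal R$;
- two points $\hat y_{2N},\hat y_{2N+1}$ of a fixed $r$-net of the ball of radius $e^{\epsilon N}$;
- at most $\epsilon N$ *marked* indices $k\in[N,2N)$, each with a vector $w_k\in\mathcal J$.

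The nets can be chosen so that the number of messages is at most

$$Ce^{(2d+4)\epsilon N}\sum_{j\le\epsilon N}\binom Nj|\mathcal J|^j.$$

Fix $\epsilon$ so small that $\rho e^\epsilon<1$ and this number is at most $e^{c_2N/2}$ for large $N$.

*Step 3: Observability and rounding.* Write

$$(\mathcal L_{\mu,\alpha}z)_l=z_{l+1}-(1+\alpha)z_l+\alpha z_{l-1}+\mu H_lz_l.$$

Given $L$ and $K$, call $k$ *observable* if all $z_k,\dots,z_{k+L}\in\mathbb R^d$ satisfy

$$\max_{k\le l\le k+L}|z_l|\le K\max_{k<l<k+L}\big(|x_l^Tz_l|+|(\mathcal L_{0,\alpha_0}z)_l|\big).\tag{18}$$

Since $\alpha_0\ne0$, the solutions of $\mathcal L_{0,\alpha_0}z=0$ are $z_l=a+\alpha_0^lb$. Suppose $x_l^Tz_l=0$ for all $l>k$. Then $x_l^Ta\to0$. The averages of $H_l$ converge almost surely to $R$, so $a=0$. Then $x_l^Tb=0$ for all $l>k$, so $b=0$.

A decreasing sequence of subspaces of $\mathbb R^{2d}$ stabilizes. Hence, almost surely, the right side of (18) is a norm for all large $L$. Fix $L$, and then $K$, so that $k$ fails to be observable with probability less than $\epsilon/2$. Require $6K\mu_0\le1$. At an observable index, (18) then holds with $2K$ in place of $K$ and $\mathcal L_{\hat\mu,\hat\alpha}$ in place of $\mathcal L_{0,\alpha_0}$, for every $(\hat\mu,\hat\alpha)\in\mathcal R$.

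Let $\mathcal Z=\{t:|\phi(t)|>1-\delta\}$. The function

$$\psi(t)=(1-|\phi(t)|^2)^{1/2}=\sqrt2\,\big\|\sin\big(t(U_0-U_1)/2\big)\big\|_{L^2}$$

is even and subadditive, and $\psi\le\sqrt{2\delta}$ on $\mathcal Z$. By (11),

$$t,t'\in\mathcal Z,\quad|t-t'|\le3r\quad\Longrightarrow\quad|t-t'|\le6\sqrt\delta/\sigma.\tag{19}$$

Fix $\delta\in(0,r)$ so that $2K(6\sqrt\delta/\sigma+2\delta)\le r$.

*Step 4: Each message defines a predictor.* Define $\hat y_k$ for $k=2N-1,\dots,N$ in turn.

If $k$ is marked, put

$$\hat y_k=\hat\alpha^{-1}\big[(1+\hat\alpha)\hat y_{k+1}-\hat\mu H_{k+1}\hat y_{k+1}-\hat y_{k+2}\big]+w_k.$$

If $k$ is unmarked and $k\le2N-L$, call $(z_k,\dots,z_{k+L})$ *admissible* when

$$|z_l-\hat y_l|<2r,\qquad x_l^Tz_l\in\mathcal Z,\qquad|(\mathcal L_{\hat\mu,\hat\alpha}z)_l|<\delta\qquad(k<l<k+L).$$

These conditions are open. Take the first admissible sequence in a fixed enumeration of the rational sequences, and put $\hat y_k=z_k$. In all remaining cases, put $\hat y_k=0$.

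By induction, $\hat y_k$ is $\mathcal G_k$-measurable. So are

$$u_k=\frac{\hat y_k}{|\hat y_k|},\qquad v_k=\frac{\hat y_k-\hat y_{k+1}}{\hat\mu|\hat y_k|},$$

where we take $u_k=e_1$ and $v_k=0$ if $\hat y_k=0$. Call the message *successful* if the event in (17) occurs for these $u_k,v_k$. By Steps 1 and 2, for large $N$,

$$P(\text{some message is successful})\le me^{-c_2N/2}.\tag{20}$$

By the Borel–Cantelli lemma and the ergodic theorem, there is an almost surely finite $N_0$ such that, for $N\ge N_0$, no message is successful and

$$\sum_{N\le k<2N}\mathbf 1_{A_k}\ge qN,\qquad\sum_{N\le k<2N}\mathbf 1\{k\text{ is not observable}\}\le\frac{\epsilon N}2.\tag{21}$$

We take the least such $N_0$ exceeding a large constant, chosen so that $3e^{-\epsilon N}<\delta$, $L\le\epsilon N/4$, and $(\rho e^\epsilon)^N\le\mu_0$ for $N\ge N_0$.

*Step 5: A violation of the lemma gives a successful message.* Let $c_1=\epsilon/(4L)$. Suppose that $N\ge N_0$, that $(\mu,\alpha)\in\mathcal R$, that (12) holds, and that $s_k\notin\mathcal Z$ for fewer than $c_1N$ indices in $[N,3N]$.

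Choose $(\hat\mu,\hat\alpha)$, $\hat y_{2N}$, and $\hat y_{2N+1}$ to be the net points closest to the true values. Mark $k\in[N,2N)$ if $k$ is not observable, if $k>2N-L$, or if $s_l\notin\mathcal Z$ for some $k<l<k+L$. At most $\epsilon N/2+L+Lc_1N\le\epsilon N$ indices are marked. By (4) and (12),

$$|(\mathcal L_{\hat\mu,\hat\alpha}y)_l|\le3e^{-\epsilon N}<\delta\qquad(N<l\le2N).\tag{22}$$

We choose the $w_k$ by downward induction so that $|\hat y_k-y_k|\le r$ throughout.

If $k$ is marked, the induction hypothesis and (22) show that the first term in the definition of $\hat y_k$ is within $5r/|\hat\alpha|\le10r/|\alpha_0|$ of $y_k$. Some $w_k\in\mathcal J$ reduces the error to at most $r$.

If $k$ is unmarked, the true sequence $y$ is admissible, so a rational admissible $z$ exists. For $k<l<k+L$, we have $|z_l-y_l|<3r$. Thus (19) and (22) give

$$|x_l^T(z_l-y_l)|\le6\sqrt\delta/\sigma,\qquad|(\mathcal L_{\hat\mu,\hat\alpha}(z-y))_l|<2\delta.$$

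Observability and the choice of $\delta$ give $|\hat y_k-y_k|\le r$. This completes the induction.

By (12), $|y_k|\ge\mu^{-2}$, $1/\mu\le e^{\epsilon N}$, and $|\hat\mu-\mu|\le e^{-2\epsilon N}\le\mu^4$. Dividing (7) by $\hat\mu|\hat y_k|$ therefore gives, for $N\le k<2N$,

$$v_k=M_k(\alpha)u_k+O(\mu+\rho^N/\mu)=M_ku_k+O(\mu_0).$$

The implied constant does not depend on $\mu_0$. Choose $\mu_0$ so that this error is at most $\eta/4$. Then every $F_k$ occurs, and by (21) the message is successful. This contradicts $N\ge N_0$. ∎
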